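# How Much Contamination Can Leverage Weights Handle? Breakdown Thresholds for the Group WLAD-LASSO with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The group WLAD-LASSO guards against outlying predictors with observation weights that never use the responses. We ask how much contamination such weights can handle when the clean predictors are centered Gaussian with a well-conditioned covariance.

For known covariance, we construct weights that keep the estimation error within a constant multiple of the mean absolute noise when any fixed fraction below $\epsilon^*\approx0.239$ of the observations is replaced arbitrarily, in both $x$ and $y$. This threshold was previously known for outliers in $y$ alone. No such weights can exceed it as the number of active predictors grows. If outliers are only added to a clean sample, the threshold is $1/2$.

For unknown covariance we obtain bounds only. Replacement of 16% and addition of 21% can be tolerated. Addition beyond $1-1/\sqrt2\approx0.293$ cannot, if the sample size is subexponential in the number of active predictors. The positive results need a sample size of the usual group LASSO order. We give no efficient algorithm for the weights.

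**Keywords:** Group LASSO, Weighted LAD, Breakdown point, Leverage

# Chapter 1. Introduction

Robust selection of grouped variables must deal with outliers in two directions. The group WLAD-LASSO of Lilly [10] assigns one device to each: an absolute loss for outlying responses, and weights computed from the predictors for outlying predictors. Such weights are computed once per design and leave a convex problem. The evidence for their robustness in [10] is empirical, including simulations with 10%, 20% and 30% contamination.

This division of labor raises a question. *Can weights that see only the predictors make outliers in both directions as harmless as outliers in the response alone?* For Gaussian predictors with known covariance, we show that they can, in the sense that the two breakdown thresholds coincide.

## 1.1 Problem Description

Clean observations follow $y_i=x_i^T\beta+e_i$, with independent $x_i\sim N(0,\Sigma)$. The $p$ predictors form $K$ groups of size at most $\bar p$. The estimator $\hat\beta$ is any minimizer of

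$$Q(b)=\frac1n\sum_{i=1}^n w_i|y_i-x_i^Tb|+\sum_{k=1}^K\lambda_k\|b_k\|_2. \tag{1.1}$$

We call nonnegative weights, not all zero, *response-blind* if they depend on the data only through the observed predictors.

Let $n_0=\lceil(1-\epsilon)n\rceil$. We consider two kinds of contamination, each made by an adversary who sees the clean data.

- **Replacement.** Of $n$ clean observations, the adversary keeps $n_0$ and overwrites the rest.
- **Addition.** Among $n_0$ clean observations, the adversary inserts $n-n_0$ arbitrary ones. The simulations in [10] are of this kind.

From now on, $(x_i,y_i)$ denotes the observed data and $G_0$ the unknown set of $n_0$ clean indices. For $Z\sim N(0,1)$, put

$$m=E|Z|=\sqrt{2/\pi},\qquad t=\sqrt{2\log2},\qquad \epsilon^*=P(|Z|>t)=0.23903\ldots$$

### 1.1.1 Why Distance Weights Are Not Enough

For an index set $G$ and a direction $v$, define the *margin*

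$$M_w(G,v)=\frac1n\sum_{i\in G}w_i|x_i^Tv|-\frac1n\sum_{i\notin G}w_i|x_i^Tv|. \tag{1.2}$$

A negative margin causes breakdown. Take $\beta=Rv$ with $R>0$, and let $y_i=x_i^T\beta$ on $G$ and $y_i=0$ elsewhere. If $\ell$ is the loss term of (1.1), then $\ell(\hat\beta)\le\ell(0)=\ell(\beta)+RM_w(G,v)$. Hence, for all $\lambda_k\geq0$,

$$M_w(G,v)<0\quad\Longrightarrow\quad\|\hat\beta-\beta\|_2\ge\frac{R\,|M_w(G,v)|}{n^{-1}\sum_iw_i\|x_i\|_2}. \tag{1.3}$$

The weights in [10] are $\min\{1,p/RD(x_i)\}$, where $RD$ is a squared robust distance. Suppose $\Sigma=I$ and the distance uses the true center and scatter. Outliers at $\sqrt p\,v$, for a unit vector $v$, then receive full weight. For large $n$ the margin is negative once $\epsilon>m/\sqrt p$, which is 8% when $p=100$.

## 1.2 Overview

The table gives the supremum of the rates that response-blind weights tolerate in all dimensions, under the assumptions of Section 3.3.

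| | $\Sigma$ known | $\Sigma$ unknown, $I/4\preceq\Sigma\preceq I$ |
|---|---|---|
| Replacement | exactly $\epsilon^*$ | between $0.16$ and $\epsilon^*$ |
| Addition | exactly $1/2$ | between $0.21$ and $1-1/\sqrt2$ |

Chapter 2 reviews earlier work. Chapter 3 treats known covariance. Chapter 4 treats unknown covariance and the upper limits. Chapter 5 concludes, and Appendix A contains the proofs.

# Chapter 2. Literature Review

## 2.1 Outliers in the Response

For a fixed design, the breakdown of LAD is governed by the sign of (1.2); see Ellis and Morgenthaler [4]. Giloni, Simonoff and Sengupta [5] choose weights to improve this fixed-design breakdown point.

For an uncontaminated Gaussian design, Dwork, McSherry and Talwar [3] showed that the threshold of LAD is $\epsilon^*$. Karmalkar and Price [9] extended this to sparse regression, with error proportional to the mean absolute noise. Both results require every row of the design to be clean.

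## 2.2 Outliers in the Predictors

The distance weights above are due to Hubert and Rousseeuw [7], and Arslan [2] combined them with the LASSO. That classical generalized M-estimators lose robustness as the dimension grows goes back to Maronna, Bustos and Yohai [12].

The closest work is that of Pensia, Jog and Loh [14], who filter the predictors and then apply LAD or Huber regression. Liu and Novikov [11] use filtering for sparse regression with unknown covariance. These methods run in polynomial time and cover non-Gaussian designs, and their Huber versions have good error rates for small $\epsilon$. Their guarantees require $\epsilon$ below a small unspecified constant. We know of no earlier sharp dimension-free threshold for response-blind weighting with contaminated predictors.

Estimators that trim by residuals, such as sparse LTS [1], can tolerate more replacement. They lie outside the class studied here.

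## 2.3 Borrowed Techniques

We pass from a margin to an error bound as in [9], and the attack behind (1.3) also appears there. We use Maurey's sampling argument [15] in Section A.3. Section 4.1 uses a minimum-norm device from list-decodable regression [8]. The main new steps are the Gaussian inequality in Lemma A.3 and its use in the minimax argument of Section A.3.

# Chapter 3. Weighted Group Selection with Known Covariance

Assume $\kappa^2I\preceq\Sigma\preceq I$ with $\kappa>0$, and let $s\ge1$ bound the number of nonzero groups. Throughout this chapter,

$$\gamma=\begin{cases}\epsilon^*-\epsilon&\text{for replacement, with }\epsilon<\epsilon^*,\\ (1/2-\epsilon)^2/8&\text{for addition, with }\epsilon<1/2.\end{cases}$$

## 3.1 Tuning Parameter Selection

Write $\|v\|_{2,1}=\sum_k\|v_k\|_2$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Set

$$\lambda=\frac{\gamma\kappa}{4\sqrt s},\qquad r=\frac{13}{\lambda},\qquad \mathcal C=\{v:\|v\|_{2,1}\le r\|v\|_2\},\qquad \mathcal V=\{v\in\mathcal C:\|v\|_\Sigma=1\}. \tag{3.1}$$

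The regular estimator uses $\lambda_k=\lambda$ for every group. This choice does not involve the noise level.

## 3.2 Weights

Fix an integer $L$ and a tolerance $\eta>0$. An array $u_1,\dots,u_N\in\mathbb R^p$ is *regular* for $\Sigma$ if it has two properties.

- **(R1)** $N^{-1}\sum_i(u_i^Tv)^2\le2$ for every $v\in\mathcal V$.
- **(R2)** For all $v_1,\dots,v_L\in\mathcal V$ and all intervals $I_1,\dots,I_L$, the fraction of rows satisfying $u_i^Tv_j\in I_j$ for every $j$ is within $\eta$ of the corresponding $N(0,\Sigma)$ probability.

The weights are defined in three steps.

1. Call a set $G$ of $n_0$ indices *plausible* if its rows can be completed to a regular array of $n$ rows (replacement), or themselves form a regular array (addition).
2. Let $\mathcal W$ be the closed convex set of $w\in[0,1]^n$ such that $M_w(G,v)\ge\gamma$ for every plausible $G$ and every $v\in\mathcal V$.
3. Take the point of $\mathcal W$ nearest to $(1,\dots,1)$.

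The procedure does not try to identify the clean set. It seeks one weight vector that works for every set that could be the clean one.

## 3.3 Theoretical Properties

The central result is deterministic.

**Theorem 3.1 (Existence of the Weights).** *There are $L$ and $\eta$, depending only on $\epsilon$ and the kind of contamination, such that $\mathcal W$ is nonempty for every observed design.*

We use these $L$ and $\eta$ below, and make the following assumptions.

- The clean predictors are independent $N(0,\Sigma)$, with $\kappa^2I\preceq\Sigma\preceq I$.
- At most $s$ groups of $\beta$ are nonzero, and $s,\kappa,\epsilon$ are given.
- $n\ge Cs(\bar p+\log K)$, for a sufficiently large $C=C(\epsilon,\kappa)$.

The errors are arbitrary, and $\bar e=n^{-1}\sum_{i\in G_0}|e_i|$.

**Theorem 3.2 (Estimation).** *Let $\Sigma$ be known. With probability at least $1-Ce^{-n/C}$ over the clean predictors, simultaneously for all such $\beta$, all errors and all contaminations, the regular estimator satisfies*

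$$\|\hat\beta-\beta\|_2\le\frac{4\bar e}{\gamma\kappa}.$$

Thus the threshold and form of error bound in [9] persist when the outliers also have arbitrary predictors. Without noise, recovery is exact. The next theorem concerns the adaptive estimator, with the regular estimator $\tilde\beta$ as its pilot.

**Theorem 3.3 (Group Selection).** *Let $D>0$ satisfy $D\ge4\bar e/(\gamma\kappa)$, and put $\lambda_k=4D/\|\tilde\beta_k\|_2$, where an infinite value forces group $k$ to zero. Suppose every nonzero group has $\|\beta_k\|_2\ge5D/\lambda$. Then, on the event of Theorem 3.2, the adaptive estimator obeys the same error bound and selects exactly the nonzero groups.*

**Theorem 3.4 (Clean Predictors).** *If all $n$ observed predictor rows are independent $N(0,\Sigma)$, then all weights equal one with probability at least $1-Ce^{-n/C}$.*

On that event the method is the unweighted group LAD-LASSO, so the weights cost no efficiency.

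# Chapter 4. Unknown Covariance and Upper Limits

## 4.1 Weights for Unknown Covariance

Take $\gamma=0.01$, $L=1$ and $\eta=10^{-8}$, and keep (3.1). Let $\mathcal H$ be the family of sets that are plausible for at least one $\Sigma'$ with $\kappa^2I\preceq\Sigma'\preceq I$.

- For replacement, let $w$ be the indicator of any member of $\mathcal H$.
- For addition, let $w$ be the shortest vector in the convex hull of these indicators.

If $\mathcal H$ is empty, use unit weights.

## 4.2 Theoretical Properties

**Theorem 4.1 (Unknown Covariance).** *Under the assumptions of Section 3.3, these weights satisfy the conclusions of Theorems 3.2 and 3.3, with $\gamma=0.01$, for replacement with $\epsilon\le0.16$ and for addition with $\epsilon\le0.21$.*

For the upper limits, let $d$ be the number of predictors in the first $s$ groups.

**Theorem 4.2 (Breakdown).** *Fix any rule for response-blind weights, and let $n,d\to\infty$. Consider either of two cases.*

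*(a) Replacement, with $\epsilon>\epsilon^*$ and $\Sigma=I$ known.*

*(b) Addition, with $\epsilon>1-1/\sqrt2$ and $\log n=o(d)$, where $\Sigma$ is only known to satisfy $I/4\preceq\Sigma\preceq I$.*

*Then there is $c=c(\epsilon)>0$ such that, for large $n$ and $d$, some unit vector $v$ on the first $s$ groups, some admissible $\Sigma$ and some adversary have the following property. With $\beta=Rv$ and zero errors, with probability at least $c$, $\|\hat\beta-\beta\|_2\to\infty$ as $R\to\infty$, however the $\lambda_k\ge0$ are chosen.*

Part (a) shows that Theorem 3.2 is sharp for replacement. It is also sharp for addition, since at $\epsilon=1/2$ the adversary can add a second sample with a different $\beta$.

Part (b) shows that knowledge of $\Sigma$ changes the answer. For added outliers and unknown covariance, the setting simulated in [10], suitable weights withstand every contamination of 20%. In the regime of part (b), none withstand every contamination of 30%.

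# Chapter 5. Conclusion

For Gaussian predictors with known, well-conditioned covariance, arbitrary leverage points do not lower the dimension-free breakdown threshold of optimally weighted LAD. This remains true with a group penalty and with more predictors than observations.

The results have three limitations. The exact thresholds for unknown covariance remain open. The weights are defined through exponentially many subsets, and our constants $L$, $1/\eta$ and $C$ are very large, so the construction is a benchmark rather than a practical algorithm. Finally, the error bound is of the order of the noise and does not tend to zero with $n$.

# Appendix A. Proofs of Theorems

## A.1 Regular Arrays

**Lemma A.1.** *There is $C_0=C_0(L,\eta)$ such that $N\ge C_0(r/\kappa)^2(\bar p+\log K)$ independent $N(0,\Sigma)$ rows are regular with probability at least $1-C_0e^{-N/C_0}$.*

*Proof.* On $\mathcal V$ we have $\|v\|_{2,1}\le r/\kappa$. For $x\sim N(0,\Sigma)$, Gaussian concentration of the group norms therefore gives

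$$\omega:=E\sup_{v\in\mathcal V}x^Tv\le(r/\kappa)\big(\sqrt{\bar p}+\sqrt{2\log K}\big).$$

For the matrix $U$ of rows, the Chevet–Gordon inequality [6] states that $E\sup_{\mathcal V}\|Uv\|_2\le\sqrt N+\omega$. This supremum is 1-Lipschitz in the standard Gaussian matrix $U\Sigma^{-1/2}$. Gaussian concentration gives (R1).

For (R2), choose a finite family of $\Lambda$-Lipschitz functions $\mathbb R\to[0,1]$ such that every interval indicator lies between two members $h^-\le h^+$ with $E(h^+-h^-)(Z)\le\eta/(2L)$. Rounding endpoints to a grid of normal quantiles and attaching linear ramps gives such a family, depending only on $L$ and $\eta$.

It now suffices to bound by $\eta/2$, uniformly over $v_1,\dots,v_L$, the deviation between the sample and population means of $\min_jh_j(x^Tv_j)$. There are finitely many choices of $(h_j)$.

The vector contraction inequality [13] bounds the Rademacher average of a $\Lambda$-Lipschitz function of $L$ coordinates by $\sqrt2\Lambda$ times the sum of their Rademacher averages. Each of these equals $\omega/\sqrt N$. By symmetrization, each one-sided uniform deviation has mean at most $2\sqrt2\Lambda L\omega/\sqrt N$. The bounded differences inequality and a union bound finish the proof. ∎

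Define $\tau_\alpha$ by $P(|Z|>\tau_\alpha)=\alpha$, and let

$$B(\alpha)=E[|Z|;|Z|>\tau_\alpha]=me^{-\tau_\alpha^2/2},\qquad B(0)=0.$$

Since $B'(\alpha)=\tau_\alpha$, the function $B$ is concave. Also $B(\epsilon^*)=m/2$, so

$$m-2B(\alpha)\ge2t(\epsilon^*-\alpha). \tag{A.1}$$

**Lemma A.2.** *For a regular array and $v\in\mathcal V$, the mean of the numbers $|u_i^Tv|$ is within $3\sqrt\eta$ of $m$. Any $\alpha N$ or fewer of them sum to at most $N\{B(\alpha)+3\sqrt\eta\}$.*

*Proof.* The empirical and Gaussian tail probabilities at $y$ differ by at most $\min(\eta,2/y^2)$. The integral of this bound is $2\sqrt{2\eta}\le3\sqrt\eta$. So for every $\tau\ge0$, the mean of $(|u_i^Tv|-\tau)_+$ is within $3\sqrt\eta$ of $E(|Z|-\tau)_+$. Take $\tau=0$ for the first claim. For the second, take $\tau=\tau_\alpha$ and use $y\le\tau+(y-\tau)_+$. ∎

## A.2 A Gaussian Inequality

Let $\theta=7/40$. For $z\in\mathbb R^L$, define

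$$u(z)=\frac1t\Big(1+\theta-\theta\frac{\|z\|_2^2}{L}\Big)_+,\qquad\psi_j(z)=1-u(z)|z_j|.$$

**Lemma A.3.** *We have $0\le u\le1$ and $\sum_j\psi_j\ge0$ everywhere. For every centered Gaussian vector $\mathbf Z\in\mathbb R^L$ with unit variances and arbitrary correlations,*

$$\frac1L\sum_jE|\psi_j(\mathbf Z)|\le1-2\epsilon^*. \tag{A.2}$$

The constant weight $1/t$ would give equality in (A.2), but would violate $\sum_j\psi_j\ge0$ at large $z$. The lemma says that this constraint can be enforced at no cost.

*Proof.* First, $1+\theta<t$, so $u\le1$. Next,

$$\max_{y\ge0}\,y(1+\theta-\theta y)_+^2=\frac{4(1+\theta)^3}{27\theta}<1.374<t^2.$$

By Cauchy–Schwarz, $u(z)L^{-1}\sum_j|z_j|\le1$. This is the claim $\sum_j\psi_j\ge0$.

*Moments.* Let $T=|Z|$ and $\mu_k=E[T^k\operatorname{sgn}(T-t)]$. Since $e^{-t^2/2}=1/2$, integration by parts gives

$$\mu_0=2\epsilon^*-1,\qquad\mu_1=0,\qquad\mu_k=mt^{k-1}+(k-1)\mu_{k-2}\quad(k\ge2).$$

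In particular, $\mu_2=0.4175\ldots$ and $\mu_3=mt^2=1.1061\ldots$. It follows that

$$\begin{aligned}
E\,|T-t|\,T(T+t)&=mt^2,\\
E\,|T-t|\,T^2&=mt^2-t\mu_2<0.615,\\
E\,|T-t|\,T^2(T+t)^2&=mt^2(t^2+4)+t(3-t^2)\mu_2<6.752.
\end{aligned} \tag{A.3}$$

Let $\Psi(c)=E|cT-t|$. Then $\Psi(1)=t(1-2\epsilon^*)$. Its derivative is $-m$ for $c\le0$ and $m(2e^{-t^2/(2c^2)}-1)$ for $c>0$. Thus $\Psi'(1)=0$ and $\Psi''\le(2m/t)(3/e)^{3/2}<1.572$. Therefore

$$\Psi(c)\le\Psi(1)+0.786(c-1)^2\qquad(c\in\mathbb R). \tag{A.4}$$

*Separating one coordinate.* Write $\mathbf Z_j=f_j^T\xi$, with unit vectors $f_j$ and a standard Gaussian $\xi$. Put $\Gamma=L^{-1}\sum_jf_jf_j^T$ and $q=\xi^T\Gamma\xi-1$. Fix $j$, rotate $f_j$ to the first coordinate vector, and write

$$\Gamma=\begin{pmatrix}a&b^T\\b&\Gamma'\end{pmatrix},\qquad\|\Gamma\|_F^2=a^2+2\|b\|_2^2+\|\Gamma'\|_F^2.$$

Let $T=|\xi_1|$ and $\xi'=\operatorname{sgn}(\xi_1)(\xi_2,\xi_3,\dots)$. Then $\xi'$ is standard Gaussian and independent of $T$. Put $Y=b^T\xi'$ and $q'=\xi'^T\Gamma'\xi'-\operatorname{tr}\Gamma'$. Since $\operatorname{tr}\Gamma=1$,

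$$q=a(T^2-1)+2TY+q'.$$

Its value at $T=t$ is $q_0=a(t^2-1)+2tY+q'$. This is independent of $T$, and

$$Eq_0^2=(t^2-1)^2a^2+4t^2\|b\|_2^2+2\|\Gamma'\|_F^2.$$

With $h=\theta T\{a(T+t)+2Y\}$, we have the identity

$$(1-\theta q)T-t=\Big[\tfrac37(T-t)-\theta Tq_0\Big]+(T-t)\big(\tfrac47-h\big). \tag{A.5}$$

The absolute value of the left side is at least $t|\psi_j(\mathbf Z)|$.

*Bounding the two terms.* By independence and (A.4), the bracket in (A.5) has mean absolute value

$$\tfrac37E\Psi\big(1-\tfrac73\theta q_0\big)\le\tfrac37\Psi(1)+1.834\,\theta^2Eq_0^2.$$

For the other term, use $|c-h|\le c-h+h^2/(2c)$ with $c=4/7$. By (A.3), its mean absolute value is at most

$$\tfrac47\Psi(1)-\theta mt^2a+\tfrac78\theta^2\big(6.752\,a^2+2.46\,\|b\|_2^2\big).$$

In the sum of these bounds, the coefficients of $\theta^2a^2$, $2\theta^2\|b\|_2^2$ and $\theta^2\|\Gamma'\|_F^2$ are below $6.19$, $6.17$ and $3.67$, respectively. Hence

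$$tE|\psi_j(\mathbf Z)|\le\Psi(1)-\theta mt^2f_j^T\Gamma f_j+6.2\,\theta^2\|\Gamma\|_F^2.$$

The average of $f_j^T\Gamma f_j$ over $j$ is $\|\Gamma\|_F^2$. Since $6.2\,\theta=1.085<mt^2$, averaging proves (A.2). ∎

## A.3 Proof of Theorem 3.1

We first find weights with a large average margin for any $L$ pairs $(G_j,v_j)$. A minimax argument then gives weights that work for all pairs at once.

**Constants.** Put $\delta=\gamma/4$ and $L=\lceil4/\delta^4\rceil$. Choose $b_0\ge\sqrt{7L}$ with $LP(|Z|>b_0)\le\delta$. Partition $\mathbb R$ into two half-lines and finitely many short intervals whose union is $[-b_0,b_0]$. Their products partition $\mathbb R^L$ into $J$ cells.

Each $\psi_j$ is continuous and equals one on the unbounded cells. We can therefore make the short intervals have length at most $\delta$, and make every $\psi_j$ vary by at most $\delta$ on each cell. Set $\eta=\min\{\delta/(3J),\gamma^2/81\}$.

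**Step 1: averages over $L$ pairs.** Let $G_1,\dots,G_L$ be plausible and $v_1,\dots,v_L\in\mathcal V$. We claim that some $w\in[0,1]^n$ satisfies

$$\frac1L\sum_jM_w(G_j,v_j)\ge2\gamma-3\delta. \tag{A.6}$$

Let $z_i=(x_i^Tv_j)_{j\le L}$, and let $\mathbf Z$ be the same projection of an $N(0,\Sigma)$ vector. For a cell $A$, put

$$P_A=P(\mathbf Z\in A),\qquad n_A=\frac{\#\{i:z_i\in A\}}n,\qquad g_{jA}=\frac{\#\{i\in G_j:z_i\in A\}}n.$$

By (R2), $g_{jA}\le\min(n_A,P_A+\eta)$. Write $\chi_G(i)=1$ for $i\in G$ and $\chi_G(i)=-1$ otherwise.

*Replacement.* Take $w_i=u(z_i)$. Since $w_i|x_i^Tv_j|=1-\psi_j(z_i)$, the left side of (A.6) is at least

$$1-2\epsilon-\frac1{nL}\sum_{i,j}\chi_{G_j}(i)\psi_j(z_i). \tag{A.7}$$

Pick a point $z_A$ in each cell, and put $h_A=\max_jg_{jA}$. We have $h_A\le n_A$, $\sum_j\psi_j(z_A)\ge0$, and $|2g_{jA}-h_A|\le h_A\le P_A+\eta$. Thus

$$\sum_j\psi_j(z_A)(2g_{jA}-n_A)\le\sum_j\psi_j(z_A)(2g_{jA}-h_A)\le(P_A+\eta)\sum_j|\psi_j(z_A)|.$$

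Sum over the cells and divide by $L$. Passing from $z_i$ to $z_A$, and from $z_A$ to $\mathbf Z$, costs at most $2\delta$. Also $L^{-1}\sum_j|\psi_j|\le2$. By Lemma A.3, the subtracted term in (A.7) is at most $1-2\epsilon^*+2\delta+2J\eta$. This gives (A.6).

*Addition.* Put $\Delta=1/2-\epsilon$, $l_A=\min_jg_{jA}$ and $D_A=(2l_A-n_A)_+$. Now (R2) also gives $l_A\ge(1-\epsilon)P_A-\eta$. Hence

$$\sum_AD_A\ge2\Delta-2J\eta,\qquad D_A\le l_A\le P_A+\eta.$$

Call a cell *usable* if it is bounded and contains a point $z_A$ whose mean absolute coordinate is at least $\Delta/4$. If the mean absolute coordinate of $\mathbf Z$ is below $\Delta/4$, then at least half of its coordinates are below $\Delta/2$ in absolute value. This has probability at most $2P(|Z|<\Delta/2)\le\Delta$.

The unusable cells therefore have total probability at most $\Delta+\delta$. So the sum of $D_A$ over usable cells is at least $\Delta-2\delta$. Give weight one to rows in usable cells with $D_A>0$, and weight zero to all others. The average margin is at least

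$$\tfrac\Delta4(\Delta-2\delta)-\delta\ge2\gamma-3\delta.$$

**Step 2: all pairs at once.** By compactness of $[0,1]^n$, it suffices to satisfy any finite family of the constraints defining $\mathcal W$. Consider any distribution of $(G,v)$ on such a family, and let $d_i=E[\chi_G(i)|x_i^Tv|]$. By the minimax theorem, it suffices to show that

$$\max_{w\in[0,1]^n}EM_w(G,v)=\frac1n\sum_i(d_i)_+\ge\gamma.$$

Draw $L$ independent pairs from this distribution, and let $\hat d_i$ be the corresponding sample mean. Step 1 gives $n^{-1}\sum_i(\hat d_i)_+\ge2\gamma-3\delta$ for every draw. Define

$$\pi_i=P(i\in G),\qquad\sigma_i^2=E(x_i^Tv)^2,\qquad\rho_i^2=E[\mathbf 1_{\{i\in G\}}(x_i^Tv)^2].$$

Dropping negative terms gives $E(\hat d_i)_+\le\sqrt{\pi_i}\,\rho_i$. The variance bound gives $E(\hat d_i)_+\le(d_i)_++\sigma_i/\sqrt L$. Since a minimum is at most a geometric mean,

$$E(\hat d_i)_+\le(d_i)_++L^{-1/4}\big(\rho_i\sqrt{\pi_i}\,\sigma_i\big)^{1/2}. \tag{A.8}$$

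By (R1), every plausible $G$ satisfies $n^{-1}\sum_{i\in G}(x_i^Tv')^2\le2$ for every $v'\in\mathcal V$. Taking $v'=v$ gives $n^{-1}\sum_i\rho_i^2\le2$. Taking $v'$ to be an independent copy of $v$ gives $n^{-1}\sum_i\pi_i\sigma_i^2\le2$.

By Hölder's inequality, the last term of (A.8) averages to at most $\sqrt2L^{-1/4}\le\delta$. Hence $n^{-1}\sum_i(d_i)_+\ge2\gamma-4\delta=\gamma$. ∎

## A.4 Proof of Theorem 3.2

By Lemma A.1, the clean array is regular with the stated probability. Then $G_0$ is plausible, and

$$M_w(G_0,v)\ge\gamma\kappa\|v\|_2\qquad(v\in\mathcal C). \tag{A.9}$$

The rest of the proof uses only (A.9), property (R1) of the clean array, and $w\in[0,1]^n$.

Let $W(v)=n^{-1}\sum_iw_i|x_i^Tv|$. The margin is nonnegative on $\mathcal C$, so

$$W(v)\le\frac2n\sum_{i\in G_0}|x_i^Tv|\le3\|v\|_2\qquad(v\in\mathcal C). \tag{A.10}$$

For $v\notin\mathcal C$, rescale so that $\|v\|_{2,1}=r/2$, which gives $\|v\|_2<1/2$. Take $v_0$ in a single group with $\|v_0\|_2=3/2$. Both $v\pm v_0$ have Euclidean norm in $[1,2]$ and lie in $\mathcal C$. Convexity gives $W(v)\le6=12\|v\|_{2,1}/r$. Also $\gamma\kappa\|v\|_2\le\|v\|_{2,1}/r$. Together with (A.9), this shows

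$$M_w(G_0,v)\ge\gamma\kappa\|v\|_2-\lambda\|v\|_{2,1}\qquad(v\in\mathbb R^p). \tag{A.11}$$

Suppose, slightly more generally, that $\lambda_k\le\lambda$ on the nonzero groups and $\lambda_k\ge\lambda$ on the others. Let $v=\hat\beta-\beta$. The inequality $Q(\hat\beta)\le Q(\beta)$ and the triangle inequality give

$$M_w(G_0,v)\le2\bar e+2\lambda\sqrt s\,\|v\|_2-\lambda\|v\|_{2,1}.$$

Since $2\lambda\sqrt s=\gamma\kappa/2$, comparison with (A.11) gives $\|v\|_2\le4\bar e/(\gamma\kappa)$. ∎

## A.5 Proof of Theorem 3.3

The pilot is within $D$ of $\beta$. Hence $\lambda_k\ge4$ on the zero groups and $\lambda_k\le\lambda$ on the nonzero groups. Section A.4 gives the error bound, so no nonzero group is estimated as zero.

Suppose a zero group had $\hat\beta_k\ne0$. Vectors in a single group belong to $\mathcal C$. By (A.10), setting this group to zero would raise the loss by at most $3\|\hat\beta_k\|_2$. It would lower the penalty by at least $4\|\hat\beta_k\|_2$, contradicting optimality. ∎

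## A.6 Proof of Theorem 3.4

The observed array is regular with the stated probability. Let $G$ be plausible and $v\in\mathcal V$, and recall that $9\sqrt\eta\le\gamma$. For replacement, Lemma A.2 and (A.1) give

$$M_{\mathbf 1}(G,v)\ge m-2B(\epsilon)-9\sqrt\eta\ge\gamma.$$

For addition, apply Lemma A.2 both to $G$ and to the whole array. This gives

$$M_{\mathbf 1}(G,v)\ge m(1-2\epsilon)-9\sqrt\eta\ge\gamma.$$

In both cases $(1,\dots,1)\in\mathcal W$. ∎

## A.7 Proof of Theorem 4.1

When the clean array is regular, $G_0\in\mathcal H$. By Sections A.4 and A.5, it suffices to verify (A.9).

*Replacement.* Let $w=\mathbf 1_H$, with $H$ plausible for $\Sigma'$. The complement of $H\cap G_0$ has at most $0.32n$ elements, and $|H\setminus G_0|\le0.16n$. Apply Lemma A.2 to a regular completion of $H$. For $v\in\mathcal C$,

$$M_w(G_0,v)\ge\{m-B(0.32)-B(0.16)-9\sqrt\eta\}\|v\|_{\Sigma'}\ge0.01\kappa\|v\|_2,$$

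because $B(0.32)<0.487$ and $B(0.16)<0.298$.

*Addition.* Write $w=\sum_H\pi_H\mathbf 1_H$ as a convex combination. Minimality of its norm gives $w^T\mathbf 1_{G_0}\ge\|w\|_2^2\ge n_0^2/n$. So the numbers $b_H=|H\setminus G_0|/n_0$ satisfy

$$\sum_H\pi_Hb_H\le0.21,\qquad0\le b_H\le\bar b:=21/79.$$

Fix a nonzero $v\in\mathcal C$. Let $\sigma_H=\|v\|_{\Sigma_H}$, where $H$ is regular for $\Sigma_H$, and let $\sigma=\sigma_{H'}$ be the smallest of these values.

We claim that every $\sigma_H\le2\sigma$. Otherwise, by (R2), the condition $|x_i^Tv|\le1.4\sigma$ would hold on more than $0.83n_0$ rows of $H'$ and on fewer than $0.52n_0$ rows of $H$. This contradicts $|H'\setminus H|\le\bar bn_0$.

Using this claim and $(b_H-\epsilon^*)_+\le b_H(1-\epsilon^*/\bar b)$, we obtain

$$\sum_H\pi_H\sigma_H(\epsilon^*-b_H)\ge\sigma\sum_H\pi_H\{\epsilon^*-b_H-(b_H-\epsilon^*)_+\}\ge\sigma(1.79\epsilon^*-0.42)>0.007\sigma.$$

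Lemma A.2 and (A.1), applied to each $H$, now give

$$M_w(G_0,v)\ge\frac{n_0}n\,\sigma\,(0.014\,t-18\sqrt\eta)\ge0.01\kappa\|v\|_2.\qquad∎$$

## A.8 Proof of Theorem 4.2

Let the observed design $X$ have independent $N(0,I)$ rows. Independently, draw $v$ uniformly from the unit sphere of the first $d$ coordinates.

Let $\rho_i\sqrt d$ be the norm of the first $d$ coordinates of $x_i$, and put $\zeta_i=x_i^Tv/\rho_i$. Given $X$, each $\zeta_i$ has the law of $\sqrt d$ times one coordinate of $v$. This law has second moment one and tends to $N(0,1)$.

Form a set $G$ as follows.

- In case (a), choose $\tau\in(\tau_\epsilon,t)$ and let $g(z)=\mathbf 1\{|z|\le\tau\}$. Put $i$ in $G$ when $g(\zeta_i)=1$.
- In case (b), choose $\sigma$ with $\max(1-\epsilon,1/2)<\sigma<1/\sqrt2$, and let $g(z)=\exp\{-(\sigma^{-2}-1)z^2/2\}$. Put each $i$ in $G$ independently with probability $g(x_i^Tv)$.

Given $v$, the membership indicators are independent and identically distributed, so $P(|G|\ge n_0)\to1$. Set $y_i=Rx_i^Tv$ on $G$ and $y_i=0$ elsewhere.

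When $|G|\ge n_0$, this is a permitted replacement in case (a). In case (b), given $v$ and $G$, the rows in $G$ are independent $N(0,I-(1-\sigma^2)vv^T)$. So it is a permitted addition with an admissible covariance.

The expectation $E[|Z|(2g(Z)-1)]$ equals $m(1-2e^{-\tau^2/2})$ in case (a) and $m(2\sigma^2-1)$ in case (b). Both are negative; call the value $-2c_0$.

The weights depend only on $X$. Therefore

$$Y=\frac{nM_w(G,v)}{\sum_iw_i\rho_i}$$

is a convex combination of the variables $\chi_G(i)|\zeta_i|$, with coefficients determined by $X$. It follows that $E[Y^2\mid X]\le1$. It also follows that $E[Y\mid X]\le-c_0$ with probability tending to one. In case (b), this uses $\max_i|\rho_i-1|\to0$ in probability, which holds because $\log n=o(d)$.

For such $X$, Cauchy–Schwarz gives $P(Y<0\mid X)\ge c_0^2$. So for large $n$ and $d$, the event $\{Y<0,\ |G|\ge n_0\}$ has probability at least $c_0^2/2$. The same bound holds conditionally on some fixed $v$. On this event, (1.3) completes the proof. ∎
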